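# A short proof of the discounted optimality equation for continuous-time Markov control processes with regular optimal reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted continuous-time Markov control processes on Borel spaces, with possibly unbounded reward and transition rates. Prieto-Rumeau and Hernández-Lerma showed that the optimal reward is the unique solution, in a specified class, of the optimality equation, and that ε-optimal strategies exist. They assume a drift condition, a uniform condition on exit times, and regularity of the optimal reward (membership in the domain of the generator, and continuity conditions). They also take measurable selectors to be admissible strategies. Under the same hypotheses we give one short proof for both finite and infinite horizons. Stopping is replaced by a random discount factor, so the proof needs no optional sampling, strong Markov property or dynamic programming principle. Beyond elementary integration theory, it quotes only a classical selection theorem.

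## 1 Introduction

The subject of this paper is the optimality equation
$$\alpha v=\sup_a\{r+L^av\}$$
of a continuous-time Markov control process with generator $L$, reward rate $r$ and discount rate $\alpha$. It is routine to verify that a sufficiently regular solution equals the optimal reward. We are interested in the converse, that a sufficiently regular optimal reward is a solution, for a process described only by its martingale problem.

Doshi [4] proved such a converse for an infinite horizon and bounded reward and transition rates. Prieto-Rumeau and Hernández-Lerma [13, Theorems 3.1 and 4.5] obtained it for both horizons and unbounded rates, under the drift, regularity and exit time hypotheses reproduced below as Assumptions A, B and E. For each of the two inequalities in the equation, they stop the process when it leaves a neighborhood, apply Dynkin's formula at the exit time, and split the reward there. The splitting uses the Markov property at a random time. The argument is carried out once for each horizon. It rests on a quoted moment bound, a quoted product rule and two verification lemmas, one of which appeals to the theory of resolvents.

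We prove these two theorems, with the same hypotheses and conclusions, from one elementary identity (Lemma 6.1). It describes how a martingale decomposition changes under discounting at a random rate $k$, and we use it with three choices of $k$.

- The constant of the drift condition gives the moment bound.
- The choice $k=\alpha$ shows that the loss incurred by a strategy is the expected integral of its discounted discrepancy $h$.
- The choice $k=h^-/\varepsilon$ limits the contribution of the negative part of $h$ to $\varepsilon$ on every path, and changes nothing before $h$ first becomes negative.

The third choice yields one inequality. The residual of the equation then has a fixed sign, so a single estimate gives both the other inequality and the ε-optimal strategies. The process is never evaluated at a random time. The same lemmas recover the results of [13, Theorems 4.1 and 4.4] on successive approximations, without the Assumption C imposed there.

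Several ingredients come from earlier work. The order of the steps (one inequality, nearly optimal strategies, the other inequality) is that of [13]. Discrepancy functions are standard in discrete time [9], and formula (9) below is a form of the performance difference identity [10, 14]. Lemma 6.1 is a standard integration by parts; compare [6, Section 4.3]. Replacing a stopping time by a random discount rate is Krylov's method of randomized stopping [12, Chapter 3]. In the general treatment of that method in [8], the rate is $n\mathbf 1_{\{t\ge\tau\}}$, and the limit in $n$ is taken using path regularity and an integrable supremum. Our contribution is the rate $h^-/\varepsilon$, which needs neither, and the resulting proof. We have not seen this choice elsewhere.

There are other routes to the optimality equation. One may first establish a dynamic programming principle [5, 7], which requires the controls to be stable under conditioning and concatenation. The stochastic Perron method [1] avoids that principle for diffusions, but relies on a comparison theorem for viscosity solutions. Neither tool is needed here.

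Section 2 describes the model. Sections 3 and 4 state the results, and Section 5 shows by an example that the exit time hypothesis cannot simply be deleted. The lemmas are proved in Section 6 and the theorems in Section 7.

## 2 The control model

We work with the model of [13]. The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)\subseteq A$ of admissible actions are nonempty and σ-compact, and $\mathbb K=\{(x,a):a\in A(x)\}$ is a Borel set. We are given a Borel reward rate $r:\mathbb K\to\mathbb R$, a discount rate $\alpha>0$, and a generator $\{L^a\}$ that does not depend on time. The same symbol denotes the extended generator, which acts on functions of $z=(s,x)$. A function on $X$ is regarded as constant in time.

**Strategies.** A *selector* is a Borel map $\varphi:[0,\infty)\times X\to A$ with $\varphi(t,x)\in A(x)$. A *Markov strategy* is a selector together with a Markov family $P_{\varphi,z}$ solving the martingale problem for $L$. Under $P_{\varphi,z}$, with $z=(s,x)$, the state process $(x_t)_{t\ge s}$ is right-continuous and starts at $x$. We write $\mathcal F_t$ for its completed natural filtration, and
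$$z_t=(t,x_t),\qquad a_t=\varphi(z_t),\qquad e_t=e^{-\alpha(t-s)}.$$
The set of Markov strategies is $\Phi$. The *stationary* ones, which do not depend on time, form the set $\mathbb F$.

Let $\mathcal D$ be the intersection over $\varphi\in\Phi$ of the domains of the extended generator. Thus, for $v\in\mathcal D$, the process
$$v(z_t)-\int_s^t(L^{a_u}v)(z_u)\,du \tag{1}$$
is well defined and is a martingale under every $P_{\varphi,z}$. For a function on $[0,m]\times X$ this is required only for $s\le t\le m$.

**Remark 2.1** The following conventions are used in [13] without being listed, and we adopt them as part of the model.

(a) The law of the process depends measurably on $z$, and $(L^av)(z)$ is a Borel function of $(z,a)$ for $v\in\mathcal D$.

(b) Selectors are strategies. This is used in step (ii) of the proof of [13, Theorem 3.1]. For Theorem 4.3 below we need it only for selectors that do not depend on time.

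(c) The model is homogeneous in time, as in the proof of [13, Lemma 6.1]. That is, $\varphi\mapsto\varphi(s+\cdot,\cdot)$ maps $\Phi$ onto $\Phi$, and it carries the process started at time $s$ to the process started at time $0$.

**Rewards.** For a horizon $0<m\le\infty$ and $z=(s,x)$ with $s\le m$, let
$$V^m(\varphi,z)=E_{\varphi,z}\int_s^m e_t\,r(x_t,a_t)\,dt,\qquad V^{*m}(z)=\sup_{\varphi\in\Phi}V^m(\varphi,z).$$
By Remark 2.1(c), the set of rewards defining $V^{*\infty}(s,x)$ does not depend on $s$, and we denote its supremum by $V^*(x)$. A strategy $\varphi$ is *ε-optimal* if $V^m(\varphi,\cdot)\ge V^{*m}-\varepsilon$ everywhere, and *optimal* if this holds with $\varepsilon=0$.

**Assumption A.** There are a function $W:X\to[1,\infty)$ in $\mathcal D$ and constants $0<c<\alpha$, $b\ge0$, $M>0$ such that, on $\mathbb K$,
$$(L^aW)(x)\le cW(x)+b,\qquad |r(x,a)|\le MW(x).$$

This makes all the rewards finite; see (8). Put $\overline W=W+b/c$, so that $L^a\overline W\le c\overline W$. Let $B_W$ be the space of Borel functions $v$ on $X$ with $|v|/W$ bounded. In [13] the level sets of $W$ are also required to be relatively compact, which we do not need.

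## 3 The finite horizon case

Fix $m<\infty$. For a neighborhood $U$ of the initial state, let $\tau_U=\inf\{t\ge s:x_t\notin U\}$. We keep the lettering of the assumptions in [13].

**Assumption B.**

(a) $V^{*m}$ belongs to $\mathcal D$ and is continuous on $[0,m]\times X$.

(b) $\sup_{a\in A(x)}\{r(x,a)+(L^aV^{*m})(s,x)\}$ is a continuous real function of $(s,x)\in[0,m]\times X$.

(c) For each $(s,x)$, the expression in braces is continuous in $a\in A(x)$.

(d) For every $z=(s,x)$, every neighborhood $U$ of $x$ and every $\delta>0$,
$$\sup_{\varphi\in\Phi}E_{\varphi,z}\,e^{-\alpha\min\{\tau_U-s,\,\delta\}}<1.$$

The following is [13, Theorem 3.1].

**Theorem 3.1** *Under Assumptions A and B, the function $V^{*m}$ solves*
$$\alpha v(s,x)=\sup_{a\in A(x)}\{r(x,a)+(L^av)(s,x)\}\quad(0\le s<m),\qquad v(m,x)=0, \tag{2}$$
*for all $x\in X$. It is the only solution $v\in\mathcal D$ for which the expression in braces is continuous in $a$. For every $\varepsilon>0$ there is an ε-optimal strategy.*

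**Corollary 3.2** *Under Assumptions A and B, if every $A(x)$ is compact, then an optimal strategy exists. Moreover, B(b) and B(c) hold automatically when $x\mapsto A(x)$ is a continuous compact-valued multifunction and $r(x,a)+(L^aV^{*m})(s,x)$ is continuous on $[0,m]\times\mathbb K$.*

## 4 The infinite horizon problem

The equation is now
$$\alpha v(x)=\sup_{a\in A(x)}\{r(x,a)+(L^av)(x)\},\qquad x\in X. \tag{3}$$
It can be reached through finite horizons or directly.

**Successive approximations.** The exponential convergence in [13, Theorem 4.1] requires only the drift condition.

**Proposition 4.1** *Under Assumption A, for $0\le s\le m<\infty$ and $x\in X$,*
$$|V^{*m}(s,x)-V^*(x)|\le\frac{M}{\alpha-c}\,e^{-(\alpha-c)(m-s)}\,\overline W(x). \tag{4}$$

**Assumption D.** The function $V^*$ belongs to $\mathcal D$, and the functions
$$G_{f,m}(s,x)=(L^{f(x)}V^{*m})(s,x)-(L^{f(x)}V^*)(x),\qquad f\in\mathbb F,\ m=1,2,\dots,$$
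defined on $[0,1]\times X$, are equicontinuous at each point $(0,x)$.

The next statement contains [13, Theorem 4.4].

**Theorem 4.2** *Let Assumptions A and D hold, and let Assumption B hold for every finite horizon. Then $V^*$ solves (3), and it is the only solution $v\in\mathcal D\cap B_W$ for which the expression in braces is continuous in $a$. For every $\varepsilon>0$ there is an ε-optimal stationary strategy.*

**The direct approach.** Here the hypotheses bear on $V^*$ itself.

**Assumption E.**

(a) $V^*$ belongs to $\mathcal D$.

(b) $V^*(x)$ and $\sup_{a\in A(x)}\{r(x,a)+(L^aV^*)(x)\}$ are continuous real functions of $x$.

(c) For each $x$, the expression in braces is continuous in $a\in A(x)$.

(d) For every $x$ and every neighborhood $U$ of $x$, $\ \sup_{\varphi\in\Phi}E_{\varphi,(0,x)}\,e^{-\alpha\tau_U}<1$.

The following is [13, Theorem 4.5].

**Theorem 4.3** *All the conclusions of Theorem 4.2 hold under Assumptions A and E.*

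**Corollary 4.4** *Under the hypotheses of Theorem 4.2 or of Theorem 4.3, if every $A(x)$ is compact, then an optimal stationary strategy exists. Moreover, E(b) and E(c) hold automatically when $V^*$ is continuous, $x\mapsto A(x)$ is a continuous compact-valued multifunction, and $r(x,a)+(L^aV^*)(x)$ is continuous on $\mathbb K$.*

## 5 An example

Although our proof never stops the process, E(d) cannot be omitted from Theorem 4.3. Let $X=\{0,1\}$. State $1$ is absorbing and has reward rate $\alpha$. In state $0$ the reward rate is zero, and the action $a\in\{1,2,\dots\}$ is the rate of jumping to $1$.

No strategy earns more than $1$, and the constant action $a$ earns $a/(a+\alpha)$ from state $0$. Hence $V^*\equiv1$ and $L^aV^*\equiv0$. Assumptions A (with $W\equiv1$) and E(a)–(c) hold, and every time-independent selector is a strategy. Yet (3) at $x=0$ would read $\alpha=0$.

## 6 Preliminary results

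The first two lemmas concern progressively measurable real processes on a bounded interval $[s,T]$. We say that $Y$ has *loss rate* $h$ if $\int_s^T|h_t|\,dt<\infty$ almost surely and $Y_t+\int_s^th_u\,du$ is a martingale. No regularity of the paths of $Y$ is assumed.

**Lemma 6.1** *Let $Y$ have loss rate $h$. Let $k\ge0$ satisfy $\int_s^Tk_t\,dt<\infty$ almost surely, and put $\lambda_t=\exp(-\int_s^tk_u\,du)$. Then $\lambda Y$ has loss rate $\lambda(h+kY)$.*

*Proof.* Let $N_t=Y_t+\int_s^th_u\,du$. We have
$$N_u=E[N_T\mid\mathcal F_u],\qquad \lambda_T+\int_t^Tk_u\lambda_u\,du=\lambda_t. \tag{5}$$
In particular $E\int_s^Tk_u\lambda_u|N_u|\,du\le E|N_T|$, which justifies the integrals below and the use of Fubini's theorem. Pathwise integration by parts, applied to $\lambda_t\int_s^th_u\,du$, gives
$$\lambda_tY_t+\int_s^t\lambda_u(h_u+k_uY_u)\,du=\lambda_tN_t+\int_s^tk_u\lambda_uN_u\,du. \tag{6}$$
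The right side is a martingale, because (5) and Fubini's theorem give
$$E\Big[\lambda_TN_T+\int_t^Tk_u\lambda_uN_u\,du\,\Big|\,\mathcal F_t\Big]=E[\lambda_tN_T\mid\mathcal F_t]=\lambda_tN_t.\qquad\square$$

The next lemma takes the place of all the stopping arguments.

**Lemma 6.2** *Let $Y\ge0$ have loss rate $h$, and let $\sigma$ be a random variable in $[s,T]$ such that $h\ge0$ on $[s,\sigma)$. Then $E\int_s^\sigma h_t\,dt\le EY_s$.*

*Proof.* Given $\varepsilon>0$, take $k=h^-/\varepsilon$ in Lemma 6.1. Then $\lambda=1$ on $[s,\sigma)$. Since $Y\ge0$, the left side of (6) at time $T$ is at least
$$\int_s^T\lambda_th_t^+\,dt-\varepsilon\int_s^Tk_t\lambda_t\,dt\ \ge\ \int_s^\sigma h_t\,dt-\varepsilon .$$
The expectation of that left side is $EY_s$, and $\varepsilon$ is arbitrary. $\square$

We now return to the control model, with Assumption A in force. By (1) and Lemma 6.1 with $k=c$, the process $e^{-c(t-s)}\overline W(x_t)$ has a nonnegative loss rate. Therefore
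$$E_{\varphi,z}\overline W(x_t)\le e^{c(t-s)}\overline W(x), \tag{7}$$
and, for $T\ge s$,
$$E_{\varphi,z}\int_T^\infty e_t\,|r(x_t,a_t)|\,dt\le\frac{M}{\alpha-c}\,e^{-(\alpha-c)(T-s)}\,\overline W(x). \tag{8}$$
Taking $T=s$ bounds all the rewards in absolute value by $M\overline W/(\alpha-c)$.

Fix a horizon $0<m\le\infty$. Call $v\in\mathcal D$ a *candidate* if $v(m,\cdot)=0$ when $m<\infty$, or if $v\in B_W$ when $m=\infty$. Its *discrepancy* and its *residual* are
$$\Delta_v(z,a)=\alpha v(z)-r(x,a)-(L^av)(z),\qquad \rho_v(z)=\inf_{a\in A(x)}\Delta_v(z,a),$$
the latter considered on $[0,m)\times X$. For a candidate, both (2) and (3) say that $\rho_v=0$.

**Lemma 6.3** *Let $v$ be a candidate and $\varphi\in\Phi$. Under $P_{\varphi,z}$, the process $Y_t=e_t\,[v(z_t)-V^m(\varphi,z_t)]$ has loss rate $e_t\Delta_v(z_t,a_t)$ on $[s,T]$ for every finite $T\le m$. Moreover,*
$$v(z)-V^m(\varphi,z)=\lim_{n\to\infty}E_{\varphi,z}\int_s^{m\wedge n}e_t\,\Delta_v(z_t,a_t)\,dt. \tag{9}$$

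*Proof.* By (1) and Lemma 6.1 with $k=\alpha$, the process $e_tv(z_t)$ has loss rate $e_t(\alpha v-L^{a_t}v)(z_t)$. The Markov property at the fixed time $t$ gives
$$e_tV^m(\varphi,z_t)+\int_s^te_ur(x_u,a_u)\,du=E_{\varphi,z}\Big[\int_s^me_ur(x_u,a_u)\,du\,\Big|\,\mathcal F_t\Big],$$
so $e_tV^m(\varphi,z_t)$ has loss rate $e_tr(x_t,a_t)$. Subtraction proves the first claim. Formula (9) follows because $Y_m=0$ if $m<\infty$, while $E_{\varphi,z}|Y_n|\to0$ by (7) and (8) if $m=\infty$. $\square$

We use the Arsenin–Kunugui selection theorem ([11, Theorem 18.18]; see also [3]) in the following form. *If $Z$ and $A$ are Borel spaces and $\Gamma\subseteq Z\times A$ is a Borel set whose sections $\Gamma_z$ are all nonempty and σ-compact, then $\Gamma$ contains the graph of a Borel map $Z\to A$.* It plays the role that Rieder's selection theorem plays in [13].

**Lemma 6.4** *Let $v$ be a candidate such that $\Delta_v$ is continuous in $a$ and $\rho_v$ is finite, Borel and nonpositive. For each $\varepsilon>0$ there is $\varphi\in\Phi$, stationary if $m=\infty$, such that for all $z$*
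$$v(z)-V^m(\varphi,z)+E_{\varphi,z}\int_s^me_t\,|\rho_v(z_t)|\,dt\le\varepsilon. \tag{10}$$
*If $\rho_v=0$, then $v=V^{*m}$ and $\varphi$ is ε-optimal.*

*Proof.* Consider the Borel set of pairs $(z,a)$ with $a\in A(x)$ and $\Delta_v(z,a)\le\rho_v(z)+\alpha\varepsilon$. Its sections are nonempty and closed in $A(x)$, hence σ-compact, so it contains the graph of a Borel map $\varphi$. If $m=\infty$, we select over $Z=X$. If $m<\infty$, we select over $Z=[0,m)\times X$ and set $\varphi(t,\cdot)=\varphi(0,\cdot)$ for $t\ge m$. Now (9) and monotone convergence give (10).

If $\rho_v=0$, then $\Delta_v\ge0$, so (9), applied to every strategy, gives $v\ge V^{*m}$. By (10) we also have $v\le V^m(\varphi,\cdot)+\varepsilon\le V^{*m}+\varepsilon$, and $\varepsilon$ is arbitrary. $\square$

## 7 Proofs of the results in Sections 3 and 4

**Proof of Theorems 3.1 and 4.3.** Let $0<m\le\infty$ and $v=V^{*m}$. By hypothesis and (8), $v$ is a candidate, $\Delta_v$ is continuous in $a$, and $\rho=\rho_v$ is finite and continuous. It suffices to show that $\rho=0$, since the last assertion of Lemma 6.4 then gives uniqueness and the ε-optimal strategies.

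Consider a point $z=(s,x)$ with $s<m$ and $\beta:=|\rho(z)|/2>0$. When $m=\infty$ the function $\rho$ does not depend on time, and we take $s=0$. There are a neighborhood $U$ of $x$ and a time $T\in(s,m)$ such that $|\rho-\rho(z)|\le\beta$ on $[s,T]\times U$ and, with $\sigma=\tau_U\wedge T$,
$$\kappa:=\inf_{\varphi\in\Phi}E_{\varphi,z}\int_s^\sigma e_t\,dt=\frac1\alpha\Big(1-\sup_{\varphi\in\Phi}E_{\varphi,z}\,e_\sigma\Big)>0. \tag{11}$$
For $m<\infty$ this follows from continuity and B(d). For $m=\infty$ it follows from continuity and E(d) on taking $T$ large, because $e_\sigma\le e^{-\alpha\tau_U}+e^{-\alpha T}$.

(i) Suppose that $\rho(z)>0$. For any $\varphi\in\Phi$, the process $Y$ of Lemma 6.3 is nonnegative by the definition of $V^{*m}$, and its loss rate is at least $\beta e_t$ on $[s,\sigma)$. Lemma 6.2 gives
$$V^{*m}(z)-V^m(\varphi,z)\ge\beta\kappa\qquad\text{for every }\varphi\in\Phi,$$
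which is impossible for a supremum. Hence $\rho\le0$ everywhere.

(ii) Suppose that $\rho(z)<0$. By (i), Lemma 6.4 applies. The difference $v(z)-V^m(\varphi,z)$ in (10) is nonnegative, so
$$\beta\kappa\le E_{\varphi,z}\int_s^me_t\,|\rho(z_t)|\,dt\le\varepsilon .$$
This is impossible for $\varepsilon<\beta\kappa$. Hence $\rho=0$. $\square$

**Remark 7.1** The continuity requirements in B(a), B(b) and E(b) were used only through the continuity of $\rho$. Theorems 3.1 and 4.3 therefore remain true if these requirements are replaced by the condition that the residual of the optimal reward be finite and continuous.

**Proof of Proposition 4.1.** By (8) with $T=m$, the right side of (4) bounds $|V^m(\varphi,z)-V^\infty(\varphi,z)|$ for every $\varphi$. It therefore bounds the difference of the suprema. $\square$

**Proof of Theorem 4.2.** Put $w_m=V^{*m}-V^*$. By (4), $|w_m|\le\theta_m\overline W$ on $[0,1]\times X$, where $\theta_m\to0$.

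Fix $z=(0,x)$ and $\eta>0$. Assumption D provides $T\in(0,1]$ and a neighborhood $U$ of $x$ such that $|G_{f,m}-G_{f,m}(z)|\le\eta$ on $[0,T]\times U$ for all $f$ and $m$. Define $\sigma$ and $\kappa$ as in (11). Then $\kappa>0$ by B(d).

Let $C=\alpha/(\alpha-c)$. Under $P_{f,z}$, the two processes $e_t\,[C\theta_m\overline W(x_t)\mp w_m(z_t)]$ are nonnegative on $[0,T]$. By (1) and Lemma 6.1 with $k=\alpha$, their loss rates are
$$e_t\big[C\theta_m(\alpha\overline W-L^{a_t}\overline W)\mp\alpha w_m\pm G_{f,m}\big](z_t)\ \ge\ \pm e_t\,G_{f,m}(z_t).$$
If $|G_{f,m}(z)|>\eta$, choose the sign that makes $\pm G_{f,m}(z)$ positive. Lemma 6.2 then gives
$$\big(|G_{f,m}(z)|-\eta\big)\kappa\le(C+1)\theta_m\overline W(x).$$
Since $\eta$ is arbitrary, $\sup_{f\in\mathbb F}|G_{f,m}(z)|\to0$.

Every $a\in A(x)$ equals $f(x)$ for some $f\in\mathbb F$: apply the selection theorem to $\mathbb K$ and alter the resulting map at $x$. Hence $\Delta_{V^{*m}}(z,\cdot)\to\Delta_{V^*}(z,\cdot)$ uniformly on $A(x)$. The limit is continuous by B(c), and its infimum is zero by Theorem 3.1. Lemma 6.4 completes the proof. $\square$

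**Proof of Corollaries 3.2 and 4.4.** If $A(x)$ is compact, the infimum defining $\rho_v(z)$ is attained, so the selection in Lemma 6.4 can be made with $\varepsilon=0$. The resulting strategy is optimal. The remaining assertions follow from Berge's maximum theorem [2, Section VI.3]: the maximum of a jointly continuous function over a continuous multifunction with nonempty compact values is continuous. $\square$
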